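# A SHORT PROOF OF THE SECOND-ORDER SENSITIVITY FORMULA FOR PARAMETRIC SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under compactness, domination, proto-differentiability and directional regularity assumptions, N.L.H. Anh computed the second-order contingent derivative of the solution map of a parametric set-valued equilibrium problem with a finite-dimensional decision space. We give a short, self-contained proof of that formula. One inclusion comes from an elementary matching lemma and the other from a single normalization. Two of the original assumptions on the constraint map are not needed.

**Mathematics Subject Classification.** 49J53, 54C60, 90C31.

**Keywords.** Equilibrium problem, solution map, second-order contingent derivative, weak efficiency, directional metric subregularity.

## 1. Introduction

The solutions of a parametric problem are seldom known explicitly. Sensitivity analysis therefore seeks to express derivatives of the solution map through derivatives of the data.

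In vector optimization, contingent derivatives were used for this purpose by Tanino [8] and Shi [7]. In [5], Li and Li treated smooth weak vector equilibrium problems at first order. In [4], Durea and Strugariu derived first- and second-order calculus rules from metric subregularity. Recently, Bao and Cao [3] used an error bound to compute second-order Dini derivatives of efficient solution maps in vector optimization.

Our subject is the main result of Anh [1, Theorem 4.6], a formula for the second-order contingent derivative of the solution map $S$ of a set-valued equilibrium problem. The only proof known to us is the original one, which rests on eight intermediate results. It computes the derivative of a gap map $G$, passes through profile maps to the derivative of the weak perturbation map $W$ of $G$, and then differentiates $S$ as an implicit map.

We compute neither the derivative of $G$ nor that of $W$. For the harder inclusion, we start with a feasible sequence and follow only a weak efficient value that dominates $0$. We normalize this value together with the test point that produces it and the square of the step length. One limit then shows that the value is negligible at second order.

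The feasible sequence stays fixed until the last step, so it never has to be matched with a sequence in the graph of $W$. This removes two assumptions of [1]: proto-differentiability of the constraint map $K$, and subregularity on $\operatorname{gr}K\times\operatorname{gr}W$.

The individual tools are known. Lemma 2.4 is the argument of [4, Theorem 3.1], which follows [2, Chapter 4], in the directional form used in [1]. Normalization in a cone with a compact base goes back at least to [7, 8], and two separate normalizations occur in [1, Propositions 3.2 and 4.5]. Our final use of an error bound of Robinson type [6] is as in [1, Proposition 4.3]. Our contribution is the joint normalization along a feasible sequence, which replaces the intermediate calculus.

Section 2 contains the definitions and the matching lemma. Section 3 gives a short proof of the formula of [1] for weak perturbation maps. Section 4 proves the main theorem and does not depend on Section 3.

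## 2. Preliminaries

All spaces are real normed spaces, and products carry the sum norm. Let $C$ be a closed convex pointed cone with nonempty interior in $Y\neq\{0\}$. For $A\subseteq Y$, put
$$\operatorname{WMin}_C A:=\{a\in A\mid (A-a)\cap(-\operatorname{int}C)=\emptyset\}.$$

Throughout, $\hat C\subseteq\operatorname{int}C\cup\{0\}$ is a closed convex cone with a compact base. Thus $\hat C=\mathbb R_+B$ for a compact convex set $B$ with $0\notin B$. Each bounded sequence in $\hat C$ lies in a compact set $[0,r]B$, and so has a subsequence converging in $\hat C$.

Each variable $\xi$ will have a *reference pair* $(\xi_0,\xi_1)$, consisting of a base point and a first-order direction. Sequences are indexed by large integers $n$. Given $t_n\to0^+$, we write
$$\xi_n\rightsquigarrow\xi\quad\text{if}\quad \xi_n=\xi_0+t_n\xi_1+t_n^2\xi+o(t_n^2).$$
Changing $\xi_n$ by $o(t_n^2)$ preserves this relation. Also, for every $\lambda>0$, such a sequence eventually lies in
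$$N_\lambda(\xi):=\{\xi_0+t\xi_1+t^2\xi'\mid 0<t<\lambda,\ \|\xi'-\xi\|<\lambda\}.$$

**Definition 2.1** ([1, 2])**.** The *second-order contingent set* $T^2A$ consists of all $\xi$ such that, for some $t_n\to0^+$, there are $\xi_n\in A$ with $\xi_n\rightsquigarrow\xi$. Replacing "some" by "every" defines the *second-order adjacent set* $T^{2(\flat)}A$.

The *second-order contingent derivative* $D^2H$ of a set-valued map $H$ is the map with graph $T^2\operatorname{gr}H$. We call $H$ *proto-differentiable* (at second order) if $T^2\operatorname{gr}H=T^{2(\flat)}\operatorname{gr}H$.

If the argument and the value of $H$ have reference pairs $(u_0,u_1)$ and $(v_0,v_1)$, the full notation for $D^2H$ is $D^2H(u_0,v_0,u_1,v_1)$.

**Definition 2.2** ([1, Definitions 3.1 and 4.4])**.** The *second-order radial-contingent derivative* $D''_rH$ and the *second-order Studniarski derivative* $D_S^2H(u_0,v_0)$ are defined as follows.

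(i) $v\in D''_rH(u)$ if there are $t_n\to0^+$, $s_n>0$ and $(u_n,v_n)\in\operatorname{gr}H$ with
$$\frac{u_n-u_0-t_nu_1}{s_n}\to u,\qquad \frac{v_n-v_0-t_nv_1}{s_n}\to v.$$

(ii) $v\in D_S^2H(u_0,v_0)(u)$ if there are $s_n\to0^+$ and $(u_n,v_n)\in\operatorname{gr}H$ with
$$\frac{u_n-u_0}{\sqrt{s_n}}\to u,\qquad \frac{v_n-v_0}{s_n}\to v.$$

Now let $A\subseteq E\times E'$ and $B\subseteq E\times E''$ be sets with a *common variable* $e\in E$, which has the same reference pair in both. Put $g(e,a,e',b):=\|e-e'\|$.

**Definition 2.3.** The pair $(A,B)$ is *subregular* if, for every $\xi=(e,a,e,b)\in T^2A\times T^2B$, there are $\alpha,\lambda>0$ such that
$$d\big(\xi',g^{-1}(0)\cap(A\times B)\big)\le\alpha g(\xi')\quad\text{for all }\xi'\in N_\lambda(\xi)\cap(A\times B).$$

This is the directional metric subregularity of order 2 of $g$ with respect to $A\times B$ [1, Definition 2.2], required in the directions $\xi$ just described.

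**Lemma 2.4.** *Let $(A,B)$ be subregular and $T^2B=T^{2(\flat)}B$. If $(e,a)\in T^2A$ and $(e,b)\in T^2B$, then there are $t_n\to0^+$ and $(e_n,a_n,b_n)\rightsquigarrow(e,a,b)$ with $(e_n,a_n)\in A$ and $(e_n,b_n)\in B$.*

*Proof.* Choose $t_n\to0^+$ along which $(e,a)$ is realized in $A$. Since $(e,b)\in T^{2(\flat)}B$, it is realized in $B$ along the same $t_n$. This gives $\xi_n\in A\times B$ with $\xi_n\rightsquigarrow(e,a,e,b)$, so $g(\xi_n)=o(t_n^2)$. By subregularity, a change of size $o(t_n^2)$ moves $\xi_n$ to a point $(e_n,a_n,e_n,b_n)$ of $g^{-1}(0)\cap(A\times B)$. □

## 3. Derivatives of weak perturbation maps

Let $G:Z\to2^Y$ be any set-valued map and $W(z):=\operatorname{WMin}_CG(z)$. Fix reference pairs $(z_0,z_1)$ in $Z$ and $(v_0,v_1)$ in $Y$, with $v_0\in W(z_0)$. The following result is Theorem 3.11 of [1]. It is not used later, but it shows the method in its simplest form.

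**Theorem 3.1.** *Suppose that $G(z')\subseteq W(z')+\hat C$ for all $z'$ near $z_0$ and that $D''_rG(0)\cap(-\hat C)\subseteq\{0\}$. Then, for $z\in Z$,*
$$\operatorname{WMin}_CD^2G(z)\subseteq D^2W(z).$$
*Equality holds if, in addition, $G$ is proto-differentiable and $(\operatorname{gr}W,\operatorname{gr}G)$ is subregular with common variable $z$.*

*Proof.* Let $v\in\operatorname{WMin}_CD^2G(z)$. Choose $t_n\to0^+$ and $(z_n,v_n)\rightsquigarrow(z,v)$ in $\operatorname{gr}G$, and then $c_n\in\hat C$ with $v_n-c_n\in W(z_n)$. Put $s_n:=t_n^2+\|c_n\|$. Along a subsequence, $(t_n^2,c_n)/s_n\to(\tau,c)$ with $c\in\hat C$ and $\tau+\|c\|=1$. Then
$$\frac{(z_n-z_0-t_nz_1,\ v_n-c_n-v_0-t_nv_1)}{s_n}\to(\tau z,\tau v-c).$$
If $\tau=0$, then $-c$ is a unit vector in $D''_rG(0)\cap(-\hat C)$, which is impossible. Hence $\tau>0$ and $v-c/\tau\in D^2W(z)\subseteq D^2G(z)$. Weak efficiency of $v$ forces $c=0$, so $v\in D^2W(z)$.

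Under the additional assumptions, let $w\in D^2W(z)\subseteq D^2G(z)$ and $v\in D^2G(z)$. Lemma 2.4 gives $w_n\in W(z_n)$ and $v_n\in G(z_n)$ with $(v_n-w_n)/t_n^2\to v-w$. These quotients lie outside the open cone $-\operatorname{int}C$, and so does their limit. Thus $w\in\operatorname{WMin}_CD^2G(z)$. □

## 4. Sensitivity of parametric equilibrium problems

Let $F:X\times X\times P\to2^Y$ and $K:P\to2^X$. The associated equilibrium problem has the solution map
$$S(p):=\{x\in K(p)\mid F(x,y,p)\cap(-\operatorname{int}C)=\emptyset\ \text{ for all }y\in K(p)\}.$$
For $z=(p,x)$, put
$$G(z):=\bigcup_{y\in K(p)}\big(F(x,y,p)\cup\{0\}\big),\qquad W(z):=\operatorname{WMin}_CG(z).$$
Since $0\in G(z)$ for $z\in\operatorname{gr}K$, we have
$$S(p)=\{x\in K(p)\mid 0\in W(p,x)\}.\tag{4.1}$$

Fix $z_0=(p_0,x_0)\in\operatorname{gr}S$ and $z_1=(p_1,x_1)\in P\times X$. The variables $p$ and $x$ have reference pairs $(p_0,p_1)$ and $(x_0,x_1)$, and values in $Y$ have reference pair $(0,0)$. This specifies $D^2S$, $D^2K$, $D^2G$, $D^2W$ and $D''_rG$. The test variable $y$ has reference pair $(y_0,0)$, where $y_0$ ranges over
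$$\Omega:=\{y\in K(p_0)\mid 0\in F(x_0,y,p_0)\}.$$
We denote the derivatives involving this variable by
$$D^2K[y_0]:=D^2K(p_0,y_0,p_1,0),\qquad D^2F[y_0]:=D^2F(x_0,y_0,p_0,0,x_1,0,p_1,0).$$

We use the following assumptions.

**(A1)** $X$ is finite dimensional, $\operatorname{gr}F$ is closed, $\operatorname{gr}K$ is compact, and $D^2_SK(p_0,y_0)(0)=\{0\}$ for each $y_0\in\Omega$.

**(A2)** $D''_rG(0)\cap(-\hat C)\subseteq\{0\}$, and $0\in W(z)+\hat C$ for all $z\in\operatorname{gr}K$ near $z_0$.

**(A3)** For each $z$ with $0\in D^2W(z)$, there are $\mu,\gamma,\lambda>0$ such that
$$d(x',S(p'))\le\mu\, d(0,W(p',x'))$$
whenever $(p',x')\in N_\lambda(z)\cap\operatorname{gr}K$ and $d(0,W(p',x'))<\gamma$.

**(A4)** For each $y_0\in\Omega$, $F$ is proto-differentiable and $(\operatorname{gr}K,\operatorname{gr}F)$ is subregular with common variable $(p,y)$. Moreover, $G$ is proto-differentiable and $(\operatorname{gr}W,\operatorname{gr}G)$ is subregular with common variable $z$.

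**Remark 4.1.** Theorem 4.6 of [1] assumes the conditions of Theorem 3.11 (for $G$) and of Propositions 4.3 and 4.5 of that paper. They imply ours, as follows.

| Here | Assumption in [1] |
|---|---|
| (A1) | First part of Proposition 4.5 |
| (A2) | First part of Theorem 3.11, with the domination property $G(z)\subseteq W(z)+\hat C$ used only for $0\in G(z)$ |
| (A3) | Directional Robinson metric regularity in Proposition 4.3 |
| (A4) | Second parts of Proposition 4.5 and Theorem 3.11 |

Hence the next theorem contains [1, Theorem 4.6]. We omit the other two conditions of [1, Proposition 4.3], namely proto-differentiability of $K$ and subregularity on $\operatorname{gr}K\times\operatorname{gr}W$.

**Theorem 4.2.** *Under* (A1)–(A4), *for every $p\in P$,*
$$
\begin{aligned}
D^2S(p)=\big\{x\in D^2K(p)\ \big|\ &D^2F[y_0](x,y,p)\cap(-\operatorname{int}C)=\emptyset\\
&\text{for all }y_0\in\Omega\text{ and }y\in D^2K[y_0](p)\big\}.
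\end{aligned}\tag{4.2}
$$
*The inclusion "$\subseteq$" needs only* (A4), *and the inclusion "$\supseteq$" needs only* (A1)–(A3).

*Proof.* "$\subseteq$": Let $x\in D^2S(p)$ and $z:=(p,x)$. By (4.1), $x\in D^2K(p)$ and $0\in D^2W(z)$. Take $y_0\in\Omega$, $y\in D^2K[y_0](p)$ and $v\in D^2F[y_0](x,y,p)$.

Lemma 2.4 for $(\operatorname{gr}K,\operatorname{gr}F)$ gives $(p_n,x_n,y_n,v_n)\rightsquigarrow(p,x,y,v)$ with $y_n\in K(p_n)$ and $v_n\in F(x_n,y_n,p_n)\subseteq G(p_n,x_n)$. Thus $v\in D^2G(z)$.

Lemma 2.4 for $(\operatorname{gr}W,\operatorname{gr}G)$, applied to $(z,0)$ and $(z,v)$, now gives new sequences with $w_n\in W(z_n)$, $v_n\in G(z_n)$ and $(v_n-w_n)/t_n^2\to v$. By weak efficiency of $w_n$, these quotients lie outside the open cone $-\operatorname{int}C$. Hence $v\notin-\operatorname{int}C$.

"$\supseteq$": Let $x$ belong to the right-hand side of (4.2). Choose $t_n\to0^+$ and $z_n=(p_n,x_n)\in\operatorname{gr}K$ with $z_n\rightsquigarrow z:=(p,x)$. By (A2), for large $n$ there is
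$$w_n\in W(z_n)\cap(-\hat C).$$
If $w_n=0$ for infinitely many $n$, then $x_n\in S(p_n)$ for those $n$, and we are done. Otherwise, for large $n$, we have $w_n\in F(x_n,y_n,p_n)$ with some $y_n\in K(p_n)$. Since $\operatorname{gr}K$ is compact, we may assume that $y_n\to y_0\in K(p_0)$. Put
$$s_n:=t_n^2+\|y_n-y_0\|+\|w_n\|.$$
Since $\operatorname{gr}F$ is closed,
$$s_n\to0\quad\Longrightarrow\quad y_0\in\Omega.\tag{4.3}$$
As $X$ is finite dimensional and $\hat C$ has a compact base, a further subsequence satisfies
$$\frac{(t_n^2,\ y_n-y_0,\ w_n)}{s_n}\to(\tau,y,w),\qquad \tau+\|y\|+\|w\|=1,\qquad w\in-\hat C.$$

Suppose that $\tau=0$. Then $(z_n-z_0-t_nz_1)/s_n\to0$, so $w\in D''_rG(0)$, and (A2) gives $w=0$. Hence $\|y\|=1$. Since $y_n\to y_0$, this forces $s_n\to0$, so $y_0\in\Omega$ by (4.3). Moreover, $p_n-p_0=O(t_n)=o(\sqrt{s_n})$. Thus the unit vector $y$ lies in $D_S^2K(p_0,y_0)(0)$, contrary to (A1).

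Therefore $\tau>0$. It follows that $s_n\to0$, $y_0\in\Omega$ and $(y_n,w_n)\rightsquigarrow(y/\tau,w/\tau)$. Consequently,
$$y/\tau\in D^2K[y_0](p),\qquad w/\tau\in D^2F[y_0](x,y/\tau,p).$$
By the choice of $x$, we have $w\notin-\operatorname{int}C$. Since $w\in-\hat C$, this means that $w=0$.

We have shown that $w_n=o(t_n^2)$. In particular, $0\in D^2W(z)$, so (A3) applies and gives, for large $n$,
$$d(x_n,S(p_n))\le\mu\|w_n\|=o(t_n^2).$$
A change of size $o(t_n^2)$ therefore moves $x_n$ into $S(p_n)$. Hence $x\in D^2S(p)$. □

If proto-differentiability of $K$ is retained, it yields a further conclusion.

**Corollary 4.3.** *If* (A1)–(A4) *hold and $K$ is proto-differentiable at $(p_0,x_0)$ with respect to $(p_1,x_1)$, then so is $S$.*

*Proof.* Let $x\in D^2S(p)\subseteq D^2K(p)$, and let $t_n\to0^+$ be arbitrary. Along $t_n$ there are $(p_n,x_n)\rightsquigarrow(p,x)$ in $\operatorname{gr}K$. Since $x$ belongs to the right-hand side of (4.2), the second half of the preceding proof applies to every subsequence. It yields a further subsequence along which $d(x_n,S(p_n))/t_n^2\to0$. So this holds for the whole sequence, and $(p,x)\in T^{2(\flat)}\operatorname{gr}S$. □

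Our assumptions are strictly weaker than those of [1], as the next example shows.

**Example 4.4.** Let $X=P=Y=\mathbb R$, $C=\hat C=\mathbb R_+$ and $Q:=\{0\}\cup\{2^{-k}\mid k\ge1\}$. Define
$$\operatorname{gr}K:=([-1,1]\times\{2\})\cup(Q\times[-1,1]),\qquad F(x,y,p):=\{x+p^2+2-y\}.$$
Take $z_0=(0,0)$ and $z_1=(1,0)$, so that $\Omega=\{2\}$. With $f:=x+p^2$ and $|p|\le1$, we have
$$\{0,f\}\subseteq G(p,x)\subseteq\{0,f\}\cup[f+1,f+3],\qquad W(p,x)=\{\min(0,f)\}.$$
We check the assumptions in turn.

- The set $\operatorname{gr}K$ is compact and coincides near $(0,2)$ with the line $y=2$, while $\operatorname{gr}F$ is closed. This gives (A1).
- Every element of $G(p,x)$ is at least $-|x|$, so $D_r''G(0)\subseteq\mathbb R_+$. With the formula for $W$, this gives (A2).
- On $\operatorname{gr}K$ we have $d(x,S(p))=d(0,W(p,x))$, which gives (A3).
- The map $F$ is polynomial, and near the origin $\operatorname{gr}G$ is the union of the graphs of the polynomials $0$ and $f$. Both maps are therefore proto-differentiable. For either pair in (A4), slide the second point along its polynomial graph until the common variables agree. Local Lipschitz continuity gives subregularity.

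Here $D^2K(p)=\mathbb R$, as one sees by solving $t_n+t_n^2p=2^{-n}$ with $t_n\to0^+$. Also, $D^2K[2](p)=\{0\}$ and $D^2F[2](x,y,p)=\{x+1-y\}$. Theorem 4.2 yields
$$D^2S(p)=[-1,\infty).$$
However, $t_n:=3\cdot2^{-n}$ is at distance $t_n/3$ from $Q$ for large $n$. Thus $T^{2(\flat)}\operatorname{gr}K$ is empty for the reference pair $(z_0,z_1)$. So $K$ is not proto-differentiable there, and [1, Theorem 4.6] does not apply.

## 5. Conclusions

Under (A1)–(A4), Anh's formula follows from one matching lemma and one normalization. The proof also separates the roles of the assumptions. Condition (A4) gives the upper estimate of $D^2S$, and (A1)–(A3) give the lower estimate. Proto-differentiability of $K$ is not needed for either estimate, but when added to (A1)–(A4) it is inherited by $S$.
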